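\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{pro}{Proposition}
\newtheorem{lem}[pro]{Lemma}
\newtheorem{theo}[pro]{Theorem}
\newtheorem{cor}[pro]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[pro]{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\ii}{\mathfrak{i}}
\newcommand{\un}{\mathbf{1}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\Hs}{\mathbf{H}_s(R)}
\newcommand{\OS}{\mathbf{OS}_\nu}
\newcommand{\SSm}{\mathbf{SS}_\beta}
\newcommand{\PU}{\Phi_U}
\newcommand{\step}[1]{\par\smallskip\noindent\textit{\underline{#1}}}

\title{Multicolour cytometry through atomic deconvolution:\\
the minimax error is the tail of a random walk}
\author{Claude}
\date{Autonomous unpublished manuscript}

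\begin{document}
\maketitle

\begin{abstract}
Atomic deconvolution estimates the proportion of cells that express one marker, from a fluorescence signal of unknown distribution blurred by noise. Cell types, however, are defined by panels of $d$ markers. We study the estimation of the frequencies of the $2^d$ phenotypes from $n$ cells, for every $n$ and $d$. Our main result is a tensorization theorem. From the one-marker minimax rate we build an explicit symmetric random walk with $d$ steps. Up to constants in front of the probability and in front of $\log n$, the minimax error of the panel is the probability that this walk exceeds $\log n$. For ordinary smooth noise of order $\nu$ and signals of Sobolev smoothness $s$, it follows that consistent estimation is possible if and only if $d=o\big((\log n)^{(6s+8\nu-1)/(2s+4\nu-1)}\big)$. The upper bound is attained adaptively in $s$, and with a noise distribution learned from unstained cells. We also find the exact threshold for super-smooth noise; in the Gaussian case it has an elbow at $s=7/2$. The known sample complexity $\exp(\Theta(d^{1/3}))$ of noisy population recovery is the parametric endpoint of the theorem.
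\end{abstract}

\section{Introduction}

\subsection{Motivation}

Costa, Gadat, Gonnord and Risser \cite{CGGR} describe the output of a flow cytometer by the model $Z=U+AX$. Here $U$ is the natural fluorescence of a cell, $A\in\{0,1\}$ tells whether the cell carries a given protein, and $X$ is the light emitted by the antibodies bound to this protein. They estimate the percentage of positive cells without any parametric model for $X$, and apply their method to the marker CD27.

A single marker rarely identifies a cell type. An immunologist stains each cell with several antibodies, each read in its own channel, and counts \textit{phenotypes} such as CD3$^+$CD4$^+$CD8$^-$CD27$^+$. Panels with tens of colours are in use. This raises two questions.
\begin{itemize}
\item How many markers can be resolved jointly with $n$ cells, and with what accuracy?
\item Can the answer be deduced from the one-marker theory?
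\end{itemize}
We show that the one-marker rate determines the answer through a single formula, which covers parametric, polynomial and logarithmic rates alike.

\subsection{Model}\label{sec:model}

We observe $n\ge3$ independent copies of a vector $Z=(Z_1,\dots,Z_d)$ with
\begin{equation}\label{eq:model}
Z_j=U_j+A_jX_j,\qquad 1\le j\le d .
\end{equation}
Each cell has a hidden state $W$ (its type, size, activation level, and so on), whose distribution is arbitrary and \textbf{unknown}.
\begin{itemize}
\item The state determines the phenotype $A\in\{0,1\}^d$.
\item Given $W$, the variables $U_1,\dots,U_d,X_1,\dots,X_d$ are independent.
\item Each $U_j$ has a density $g$ that does not depend on $W$. It is \textbf{known}, except in Theorem \ref{theo:adapt}.
\item Each $X_j$ has an \textbf{unknown} density $f_{j,W}$ in a Sobolev ball $\Hs$.
\end{itemize}
The law of $A$ is thus unrestricted, and the intensities may be correlated through $W$. Since $\Hs$ is closed under mixtures, the case $d=1$ is the model of \cite{CGGR}.

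Our main theorem does not use the convolution structure. It concerns a probability measure $P$ (the law of a negative channel) and a set $\cQ\not\ni P$ of probability measures (the possible laws of a positive channel). A \textit{population} is a law of $(W,A,Z)$ such that $A$ is a function of $W$ and, given $W$, the $Z_j$ are independent, with law $P$ if $A_j=0$ and with some law $Q_{j,W}\in\cQ$ if $A_j=1$. In \eqref{eq:model}, $P$ has density $g$ and $\cQ=\{g*f:f\in\Hs\}$. We want to estimate the frequencies $p_a:=\PP(A=a)$, and we study the minimax error
$$
\cE(n,d):=\inf_{\hat p}\ \sup_{\text{populations}}\Big(\EE\max_{a\in\{0,1\}^d}|\hat p_a-p_a|^2\Big)^{1/2}.
$$
It is nondecreasing in $d$, because one can always append a channel that is negative in every cell.

\subsection{From one marker to a panel}

The case $d=1$ is well understood. Atomic deconvolution was introduced in \cite{vEGS}, its minimax rates were obtained in \cite{GvES}, and \cite{CGGR} gave adaptive estimators. The same functional appears in multiple testing as the proportion of null effects \cite{CJ}. All these works estimate it by the empirical mean of a deconvolution kernel. The obvious extension to a panel multiplies $d$ such kernels. Its variance bound is exponential in $d$, and gives nothing when $d$ is much larger than $\log n$.

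The closest results for large $d$ concern \textit{population recovery} \cite{DRWY,MS}. In its noisy version each bit $A_j$ is flipped with a known probability. For a fixed flip probability, Polyanskiy, Suresh and Wu \cite{PSW} and De, O'Donnell and Servedio \cite{DOS} proved that an accuracy $\delta$ costs $\exp(\Theta(d^{1/3}\log^{2/3}(1/\delta)))$ observations when $d$ is large compared with $\log(1/\delta)$. We borrow an idea from these papers. The frequency $p_a$ is the value at $0$ of the generating function of the number of mismatches between $A$ and $a$, and this value is controlled by the values on a short arc of the unit circle (see also \cite{BE}).

In population recovery the law of a positive channel is known, so the generating function has an unbiased estimator. Here this law is an infinite-dimensional nuisance parameter, which changes with the marker and with the cell. Each channel then brings its own bias, and these biases accumulate. The obstacle is real, since we will see that it changes the exponent $1/3$. Our upper bound lets the smoothing depend analytically on the argument of the generating function. Our lower bound joins the least favourable perturbations of all scales into one analytic curve. Its last step, the construction of two indistinguishable mixtures, is a band-limited version of the moment matching method of \cite{LNS}.

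\subsection{Main assumptions}

We write $\ii^2=-1$, $\Phi_f(t):=\int e^{\ii tx}f(x)dx$, $\PU:=\Phi_g$ and $M\psi:=\int\psi\,dM$. The constants $c,C>0$, and those hidden in $\lesssim$ and $\asymp$, may change from line to line. They never depend on $n$ or $d$.

\paragraph{The one-marker rate}
We call \textit{rate} a continuous nonincreasing function $\omega:[1,\infty)\to(0,1]$ such that $\omega(1)=1$, $\omega(k)\to0$ as $k\to\infty$, and $\sqrt k\,\omega(k)$ is nondecreasing. In particular $\omega(k)\ge k^{-1/2}$. Let $\cM:=\{P\}\cup\cQ$, and set $\ee(P):=1$ and $\ee(Q):=0$ for $Q\in\cQ$. Given a constant $B\ge1$, we consider two conditions.

\medskip\noindent
\textbf{(U)} For each $k\ge1$ there is a real function $\psi_k$ such that
$$
\forall M\in\cM\qquad |M\psi_k-\ee(M)|\le B\omega(k)\quad\text{and}\quad (M\psi_k^2)^{1/2}\le B\sqrt k\,\omega(k).
$$
\textbf{(L)} There is $Q_*\in\cQ$ such that, for each $k\ge1$, some $Q_k\in\cQ$ satisfies
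$$
\chi^2\big(\epsilon P+(1-\epsilon)Q_k\,\big\|\,Q_*\big)\le 1/k\qquad\text{with}\quad\epsilon=\omega(k)/B .
$$

Both conditions involve a single marker. The first says that an empirical mean attains the error $\omega(k)$ with $k$ cells. The second is the matching two-point lower bound, around a fixed centre. This is the usual way to find the rate of a linear functional (see \cite{DL}), and together they give $\cE(n,1)\asymp\omega(n)$ (see Appendix \ref{app:classical}).

\paragraph{Signal and noise}
For the model \eqref{eq:model} we use the following classes, where the $\kappa_i$ are positive constants.

\smallskip\noindent
$\bullet$ $\Hs$ is the set of densities $f$ on $\RR$ with $\int|\Phi_f(t)|^2(1+|t|^{2s})dt\le R^2$.

\smallskip\noindent
$\bullet$ We write $g\in\OS$ (ordinary smooth noise, $\nu>1$) if $|\PU(t)|\ge\kappa_0(1+|t|)^{-\nu}$ on $\RR$ and if, for $|t|\ge1$, $\PU$ is $C^1$ with $|\PU(t)|+|\PU'(t)|\le\kappa_1|t|^{-\nu}$. This is the setting in which the rates of \cite{GvES,CGGR} are minimax. It contains the Laplace law and the Gamma law of shape $\nu$.

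\smallskip\noindent
$\bullet$ We write $g\in\SSm$ (super-smooth noise, $\beta>0$) if the same holds with the lower bound $\kappa_0e^{-\kappa_2|t|^\beta}$ and the upper bound $\kappa_1e^{-\kappa_3|t|^\beta}$. Gaussian noise has $\beta=2$ and Cauchy noise has $\beta=1$.

\subsection{Main results}

Throughout the paper we set
$$
N:=\log n\qquad\text{and}\qquad k_0:=\max(1,d/N).
$$
Let $\xi,\xi_1,\dots,\xi_d$ be i.i.d.\ symmetric random variables with
\begin{equation}\label{eq:walk}
\PP(|\xi|>y)=\omega(k_0e^y)\quad\text{for } y\ge0,\qquad\text{and let}\qquad S:=\xi_1+\dots+\xi_d .
\end{equation}

\begin{theo}[Tensorization of the minimax error]\label{theo:main}
Assume \textbf{\textup{(U)}} and \textbf{\textup{(L)}}. There are constants $0<c\le1\le C$, depending only on $B$, such that for all $n\ge3$ and $d\ge1$:
$$
c\,\PP\big(|S|>C\log n\big)\ \le\ \cE(n,d)\ \le\ C\,\PP\big(|S|>c\log n\big).
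$$
The upper bound uses only \textbf{\textup{(U)}} and is attained by an explicit estimator. The lower bound uses only \textbf{\textup{(L)}} and already holds for the single phenotype $(1,\dots,1)$.
\end{theo}

The constants play no role in the question of consistency, which has an exact answer.

\begin{cor}[Consistency criterion]\label{cor:crit}
Assume \textbf{\textup{(U)}} and \textbf{\textup{(L)}}, and let $d=d_n$. Then $\cE(n,d)\to0$ as $n\to\infty$ if and only if
$$
\Theta(n,d):=\frac{2d}{N^2}\int_0^Ny\,\omega(k_0e^y)\,dy\longrightarrow0 .
$$
\end{cor}

We turn to the model \eqref{eq:model}. With ordinary smooth noise, the steps of the walk have exponential tails.

\begin{theo}[Ordinary smooth noise]\label{theo:os}
Let $g\in\OS$, $s\ge1/2$ and $R>0$. Set
$$
\alpha:=\frac{2s+1}{4s+4\nu}\qquad\text{and}\qquad\Lambda:=\min\Big\{\log n,\ \frac{(\log n)^{2-\alpha}}{d^{1-\alpha}}\Big\}.
$$
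\begin{itemize}
\item[(i)] For all $n\ge3$ and $d\ge1$, we have $c\,e^{-C\Lambda}\le\cE(n,d)\le Ce^{-c\Lambda}$. In particular,
$$
\cE(n,d)\to0\quad\Longleftrightarrow\quad d=o\Big((\log n)^{\frac{6s+8\nu-1}{2s+4\nu-1}}\Big).
$$
\item[(ii)] If $d\le\log n$, then $c\,n^{-\alpha}\le\cE(n,d)\le(Cd^{-1}\log n)^d\,n^{-\alpha}$. In particular, $\cE(n,d)=n^{-\alpha+o(1)}$ when $d=o(\log n)$.
\end{itemize}
\end{theo}

Small panels therefore keep the one-marker exponent. Beyond $\log n$ markers the error is no longer polynomial in $n$, and consistency is lost at a power of $\log n$ between $2$ and $3$. Equivalently, the number $n^*$ of cells needed to reach an error $\delta$, for $\delta$ below a small constant, satisfies
\begin{equation}\label{eq:complexity}
\log n^*\asymp d^{\gamma}\log^{1-\gamma}(1/\delta)+\log(1/\delta),\qquad\gamma=\frac{1-\alpha}{2-\alpha}=\frac{2s+4\nu-1}{6s+8\nu-1}.
\end{equation}
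Every exponent $\gamma\in(1/3,1/2)$ occurs. For instance, $\nu=s=2$ gives $\gamma=11/27$.

With super-smooth noise the steps have polynomial tails, and the threshold changes form according to whether their variance is finite.

\begin{theo}[Super-smooth noise]\label{theo:ss}
Let $g\in\SSm$, $s\ge1/2$, $R>0$ and $\alpha:=(2s+1)/(2\beta)$. Then $\cE(n,d)\to0$ if and only if $d=o(d_n^*)$, where
$$
d_n^*:=\begin{cases}(\log n)^{\alpha}&\text{if }\alpha<2,\\ (\log n)^2/\log\log n&\text{if }\alpha=2,\\ (\log n)^2(\log\log n)^{\alpha-2}&\text{if }\alpha>2.\end{cases}
$$
Moreover, if $\alpha<2$, then $\cE(n,d)\asymp\min\{1,d(\log n)^{-\alpha}\}$ for all $n\ge3$ and $d\ge1$.
\end{theo}

In practice $s$ is unknown, and $g$ is only seen through a tube of unstained cells, as pointed out in \cite{CGGR}. Neither fact changes the bound of Theorem \ref{theo:os}(i).

\begin{theo}[Adaptation and calibration]\label{theo:adapt}
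Let $g\in\OS$ be unknown, with a finite second moment, and suppose that we also observe an independent sample of size $n$ from $g$. There is an estimator $\hat p$, built from the two samples and from $(\nu,\kappa_0,\kappa_1,R)$ only, such that for every $s>0$ and every population with densities in $\Hs$:
$$
\Big(\EE\max_a|\hat p_a-p_a|^2\Big)^{1/2}\le Ce^{-c\Lambda}.
$$
Here $\Lambda$ is as in Theorem \ref{theo:os}, and the constants do not depend on $s$.
\end{theo}

Let us indicate the limits of these results. The noise is independent across channels, and the constants in front of $\log n$ and $\Lambda$ are not sharp. The lower bounds are worst-case statements: they use populations with many phenotypes and, as in \cite{GvES,CGGR}, a Sobolev class that does not force $X\ge0$. The upper bounds of course apply to nonnegative intensities.

Section \ref{sec:upper} builds the estimator and proves the upper bound of Theorem \ref{theo:main}. Section \ref{sec:lower} proves the lower bound and Corollary \ref{cor:crit}. Section \ref{sec:deconv} treats deconvolution and adaptation. Classical inequalities are collected in the appendix.

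\section{Estimation of the phenotype frequencies}\label{sec:upper}

In this section we assume \textbf{(U)}, and all constants depend only on $B$.

\subsection{Calibration by the random walk}

We first convert a bound on the tail of $S$ into a bound on the steps. The argument is a standard one, in the spirit of the Hoffmann-J{\o}rgensen inequality \cite{LT}.

\begin{pro}\label{prop:walk}
Let $x>0$ and $0<\delta\le1/64$ satisfy $\PP(|S|>x)\le\delta$. Set $L:=\log(1/\delta)$, $\tau:=L/(4x)$ and
$$
\Gamma:=\EE\big[\cosh(\tau(|\xi|\wedge x))-1\big]=\int_0^x\tau\sinh(\tau y)\,\omega(k_0e^y)\,dy .
$$
Then
$$
d\,\omega(k_0e^x)\le4\delta,\qquad L\le x,\qquad d\le e^x\qquad\text{and}\qquad d\log(1+\Gamma)\le L .
$$
\end{pro}

\begin{proof}
By L\'evy's inequality \eqref{eq:levy},
\begin{equation}\label{eq:onejump}
1-e^{-d\omega(k_0e^x)}\le\PP\big(\max_j|\xi_j|>x\big)\le2\,\PP(|S|>x).
\end{equation}
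Hence $d\omega(k_0e^x)\le-\log(1-2\delta)\le4\delta$. Since $\omega(k)\ge k^{-1/2}$ and $k_0\le d$, we get $\sqrt d\,e^{-x/2}\le4\delta\le\sqrt\delta$. Thus $d\le\delta e^x$, which gives the next two claims.

Let $\xi'_j:=\xi_j\un_{|\xi_j|\le x}$ and $S':=\sum_j\xi'_j$. By symmetry $2S'-S$ has the same law as $S$, so $\PP(|S'|>x)\le2\delta$. By \eqref{eq:levy}, the partial sums of the $\xi'_j$ leave $[-x,x]$ with probability at most $4\delta$. Restart this walk each time it has moved by more than $x$ since the previous restart. Each such move is at most $2x$, so $|S'|\ge2xr$ requires at least $r$ restarts. The strong Markov property gives $\PP(|S'|\ge2xr)\le(4\delta)^r$ for every integer $r\ge0$. As $e^{2x\tau}=\delta^{-1/2}$,
$$
\EE e^{\tau S'}\le\sum_{r\ge0}\delta^{-(r+1)/2}(4\delta)^r\le2\delta^{-1/2}.
$$
The left-hand side is $(1+\Gamma')^d$ with $\Gamma':=\EE[\cosh(\tau\xi_1')-1]$, and
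$$
\Gamma\le\Gamma'+e^{\tau x}\omega(k_0e^x)\le\Gamma'+4\delta^{3/4}/d\le\Gamma'+1/d .
$$
Therefore $d\log(1+\Gamma)\le L/2+\log2+1\le L$, because $L\ge\log64$.
\end{proof}

In Sections \ref{sec:family} and \ref{sec:carleman} we fix $x\le N$ and $\delta$ as in Proposition \ref{prop:walk}, and we set
$$
T:=\frac{\tau}{96}=\frac{L}{384\,x}\le\frac1{384}.
$$
The points $e^{\ii t}$ with $|t|\le T$ will be called \textit{the arc}.

\subsection{An analytic family of one-marker estimators}\label{sec:family}

We construct estimators $b_z$ of $\un_{A_j=0}$ indexed by the closed unit disc. At $z=0$ we need a very small bias. On the arc, which is the only place where the data will be used, we need a small variance. On the rest of the circle the variance is irrelevant, and the bias only has to be small on average.

\paragraph{Grid of scales}
Let $y_0:=0$ and $y_i:=2^{i-1}$ for $i\ge1$. Let $I$ be the first index with $y_I\ge x$. Since $x\ge L>1$, we have $y_I<2x$. Write
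$$
\psi^{(i)}:=\psi_{k_0e^{y_i}}\qquad\text{and}\qquad\omega_i:=\omega(k_0e^{y_i}).
$$
Proposition \ref{prop:walk} gives $d\omega_I\le4\delta$.

\paragraph{Analytic weights}
For $|z|\le1$, define
$$
u(z):=\frac{T}{T+1-z}-\frac{T}{T+1},\qquad w_i(z):=1-\big(1-e^{-4y_iu(z)}\big)^3,
$$
and
\begin{equation}\label{eq:bz}
b_z:=\psi^{(0)}+\sum_{i=1}^Iw_i(z)\big(\psi^{(i)}-\psi^{(i-1)}\big)=\psi^{(I)}-\sum_{i=1}^I(1-w_i(z))\big(\psi^{(i)}-\psi^{(i-1)}\big).
\end{equation}
The weights are analytic in a neighbourhood of the closed disc, and $b_0=\psi^{(I)}$. The second expression in \eqref{eq:bz} and \textbf{(U)} show that for all $M\in\cM$:
\begin{equation}\label{eq:eta}
|Mb_z-\ee(M)|\le\eta(z):=B\omega_I+2B\sum_{i=1}^I\omega_{i-1}|1-w_i(z)| .
\end{equation}
The accumulated effect of the $d$ biases will be measured by
$$
\Psi(t):=d\log\big(1+|1-e^{\ii t}|\,\eta(e^{\ii t})\big).
$$

\begin{pro}\label{prop:family}
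The following bounds hold.
\begin{itemize}
\item[(i)] If $z$ is on the arc and $M\in\cM$, then $|Mb_z-\ee(M)|\lesssim\omega_0$ and $M|b_z|^2\lesssim k_0\omega_0^2$.
\item[(ii)] $\int_{-\pi}^\pi\Psi(t)dt\lesssim L$.
\item[(iii)] $dT\omega_0\lesssim x$.
\end{itemize}
\end{pro}

\begin{proof}
The proof has three steps.

\step{Step 1: on the arc.}
Here $|1-z|\le T$. Since $\Re\frac1{1+v}\ge\frac12$ for $|v|\le1$, $v\ne-1$, we have $\Re u(z)\ge\frac12-T\ge\frac14$. Expanding the cube gives $|w_i(z)|\le7e^{-y_i}$. By \textbf{(U)}, the mean of $\psi^{(i)}-\psi^{(i-1)}$ under $M$ is at most $2B\omega_0$ in absolute value, and its norm in $L^2(M)$ is at most $2B\sqrt{k_0}\,e^{y_i/2}\omega_0$. As $\sum_ie^{-y_i/2}<\infty$, the first expression in \eqref{eq:bz} proves (i).

\step{Step 2: on the whole circle.}
For $|z|\le1$ we have $\Re(1-z)\ge0$, so that
$$
\Re u(z)\ge-T\qquad\text{and}\qquad|u(z)|=\frac{T|z|}{(1+T)|T+1-z|}\le\frac{T}{|1-z|}.
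$$
It follows that $|1-e^{-4y_iu(z)}|\le e^{4Ty_i}\min\{2,4Ty_i/|1-z|\}$. Since $|1-e^{\ii t}|\asymp|t|$ on $[-\pi,\pi]$,
\begin{equation}\label{eq:circle}
\int_{-\pi}^\pi|1-e^{\ii t}|\,|1-w_i(e^{\ii t})|\,dt\lesssim e^{12Ty_i}\int_0^\infty t\min\Big\{1,\frac{Ty_i}{t}\Big\}^3dt\lesssim(Ty_i)^2e^{12Ty_i}.
\end{equation}
The cube in $w_i$ was chosen to make this integral converge.

\step{Step 3: comparison with the walk.}
The intervals $(y_i/4,y_i/2)$, $1\le i\le I$, are disjoint and contained in $[0,x]$. On the $i$-th one, $\omega(k_0e^y)\ge\omega_{i-1}/2$. For $i\ge2$ this holds because $y_i/2=y_{i-1}$, and for $i=1$ because $\sqrt k\,\omega(k)$ is nondecreasing. Put $v_i:=\tau y_i/4=24Ty_i$. Using $\sinh v\ge\frac12ve^{v/2}$ for $v\ge0$, we obtain
\begin{equation}\label{eq:Gamma}
\Gamma\ge\sum_{i=1}^I\frac{\omega_{i-1}}2\,v_i\sinh v_i\ge\sum_{i=1}^I\omega_{i-1}(Ty_i)^2e^{12Ty_i}.
\end{equation}
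Jensen's inequality, \eqref{eq:circle} and \eqref{eq:Gamma} now give, for some $C\ge1$,
$$
\frac1{2\pi}\int_{-\pi}^\pi\Psi\le d\log(1+2B\omega_I+C\Gamma)\le8B\delta+Cd\log(1+\Gamma)\lesssim L,
$$
which is (ii). Finally, the term $i=1$ of \eqref{eq:Gamma} gives $\omega_0T^2\le\Gamma$. If $L\le d$, then $\Gamma\le e^{L/d}-1\le2L/d$, so $dT\omega_0\le2L/T=768x$. If $L>d$, then $dT\omega_0\le L\le x$. This proves (iii).
\end{proof}

\subsection{Bias and variance upper bounds}\label{sec:carleman}

Fix a phenotype $a\in\{0,1\}^d$ and consider, for one cell, the statistic
$$
\Xi_z:=\prod_{j:a_j=1}\big(1-(1-z)b_z(Z_j)\big)\prod_{j:a_j=0}\big(z+(1-z)b_z(Z_j)\big).
$$
If $b_z(Z_j)$ were replaced by $\un_{A_j=0}$, the $j$-th factor would be $1$ when $A_j=a_j$ and $z$ otherwise. The product would then be $\un_{A=a}$ at $z=0$.

We pass from the arc to the point $0$ by a formula of Carleman--Goluzin--Krylov type (see \cite{Aiz}). Let $v(t):=-L-\Psi(t)$ for $T<|t|\le\pi$ and $v(t):=\bar v$ for $|t|\le T$, where the constant $\bar v>0$ is chosen so that $\int_{-\pi}^\pi v=0$. By Proposition \ref{prop:family}(ii), $\bar v\lesssim L/T\lesssim x$. The outer function
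$$
\Omega(z):=\exp\Big(\frac1{2\pi}\int_{-\pi}^\pi\frac{e^{\ii t}+z}{e^{\ii t}-z}\,v(t)\,dt\Big)
$$
is analytic and bounded in the open disc. It satisfies $\Omega(0)=1$, and its boundary values have modulus $e^{v(t)}$ almost everywhere \cite[Chapter 17]{Rud}. We define
$$
\zeta_a:=\Re\,\frac1{2\pi}\int_{-T}^T\Omega(e^{\ii t})\,\Xi_{e^{\ii t}}\,dt .
$$

\begin{pro}\label{prop:zeta}
There is a constant $C_1$ such that, for every population and every $a$:
$$
|\EE\zeta_a-p_a|\le C_1\delta\qquad\text{and}\qquad\EE\zeta_a^2\le e^{C_1x}.
$$
\end{pro}

\begin{proof}
We use throughout that the factors of $\Xi_z$ are independent given $W$.

\step{Step 1: bias.}
The function $F(z):=\EE\,\Xi_z$ is a polynomial in $z,w_1(z),\dots,w_I(z)$, so it is analytic in a neighbourhood of the closed disc. By \eqref{eq:eta}, the conditional mean of the $j$-th factor lies within $|1-z|\eta(z)$ of $1$ if $A_j=a_j$, and within the same distance of $z$ otherwise. Since $\eta(0)=B\omega_I$, we deduce
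$$
|F(e^{\ii t})|\le e^{\Psi(t)}\qquad\text{and}\qquad|F(0)-p_a|\le(1+B\omega_I)^d-1\le e^{4B\delta}-1\lesssim\delta .
$$
The mean value property gives $F(0)=\frac1{2\pi}\int_{-\pi}^\pi(F\Omega)(e^{\ii t})dt$. Outside the arc, $|F\Omega|\le e^{-L}=\delta$. As $F(0)$ is real, we get $|\EE\zeta_a-F(0)|\le\delta$.

\step{Step 2: second moment.}
Let $z$ be on the arc. By Proposition \ref{prop:family}(i), each factor has a conditional mean of modulus at most $1+CT\omega_0$ and a conditional variance at most $CT^2k_0\omega_0^2$. Hence
$$
\log\EE|\Xi_z|^2\le C\big(dT\omega_0+dk_0T^2\omega_0^2\big).
$$
The first term is $\lesssim x$ by Proposition \ref{prop:family}(iii). If $k_0=1$, the second term is smaller than the first. If $k_0=d/N$, it equals $(dT\omega_0)^2/N\lesssim x^2/N\le x$. On the arc $|\Omega|=e^{\bar v}\le e^{Cx}$, and Minkowski's inequality concludes the proof.
\end{proof}

\subsection{Concentration and proof of the upper bound}\label{sec:conc}

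Take $x:=cN$, with $c\le1/24$ to be chosen small, and $\delta:=\PP(|S|>x)$. This probability is positive by \eqref{eq:onejump}. If $\delta>1/64$, the estimator $\hat p=0$ has error at most $64\delta$. Otherwise Proposition \ref{prop:walk} applies, and gives
$$
\delta\ge n^{-c},\qquad d\le n^c\qquad\text{and}\qquad n\ge64^{1/c}.
$$
We use a median of means. Form $r:=\lfloor\sqrt n\rfloor$ disjoint groups of $r$ cells and average $\zeta_a$ in each group. Let $\hat p_a$ be a median of these averages, projected on $[0,1]$.

By Chebyshev's inequality, one average differs from $\EE\zeta_a$ by more than $\delta$ with probability at most $n^{(C_1+2)c}/r$. This is below $1/4$ if $c$ is small enough. By Hoeffding's inequality, the median then differs from $\EE\zeta_a$ by more than $\delta$ with probability at most $e^{-r/8}$. Moreover $2^de^{-r/8}\le\exp(n^c-r/8)\le n^{-2}$ if $c$ is small enough. In both cases we obtain
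\begin{equation}\label{eq:dev}
\PP\Big(\max_a|\hat p_a-p_a|>C\,\PP(|S|>cN)\Big)\le n^{-2}.
\end{equation}
In the nontrivial case the error is at most $1$ and $n^{-2}\le\delta^2$, so the upper bound of Theorem \ref{theo:main} follows. \hfill$\square$

\begin{rem}\label{rem:range}
The construction only uses $\omega$, $B$ and the functions $\psi_k$ with $k\le k_0e^{2x}\le n^{3c}\le n^{1/8}$. Thus \eqref{eq:dev} holds as soon as \textbf{(U)} holds for $k\le n^{1/8}$.
\end{rem}

\section{Minimax lower bound}\label{sec:lower}

\subsection{An analytic curve of populations}

We now assume \textbf{(L)}. For each integer $l\ge0$, set
$$
\epsilon_l:=\omega(k_0e^l)/B\qquad\text{and}\qquad H_l:=\epsilon_lP+(1-\epsilon_l)Q_{k_0e^l}.
$$
Then $dH_l/dQ_*=1+\Delta_l$, where $Q_*\Delta_l=0$ and $\|\Delta_l\|\le k_0^{-1/2}e^{-l/2}$ in $L^2(Q_*)$.

Let $G$ have density $\frac32(1-|y|)^2$ on $[-1,1]$, and let $\phi$ be its characteristic function. It is even and decreases from $1$ to $0$ on $[0,\infty)$ (Lemma \ref{lem:phi}). For real $\theta\ne0$, the numbers
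$$
\lambda_l(\theta):=\phi(l\theta)-\phi((l+1)\theta),\qquad l\ge0,
$$
are therefore nonnegative and sum to $1$. We define a population $\Pi_\theta$ with i.i.d.\ channels. Each channel draws a level $l$ with probability $\lambda_l(\theta)$. It is then negative with probability $\epsilon_l$, and otherwise positive with law $Q_{k_0e^l}$. The state $W$ records these choices. Under $\Pi_\theta$, the law of $Z$ is $M_\theta^{\otimes d}$ with $M_\theta:=\sum_l\lambda_l(\theta)H_l$.

The next proposition explains why a random walk appears. Along this curve, the frequency to be estimated is a characteristic function, while the law of the data is analytic in a fixed strip.

\begin{pro}\label{prop:curve}
Let $q:=\lceil8B\rceil$.
\begin{itemize}
\item[(i)] There is a symmetric random variable $\tilde S$ such that the frequency of $(1,\dots,1)$ under $\Pi_\theta$ is $\EE e^{\ii\theta\tilde S}$, and
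$$
\forall y>0\qquad\PP(|S|>2qy)\le2q\,\PP(|\tilde S|>y).
$$
\item[(ii)] For every measurable set $E$, the function $\theta\mapsto M_\theta^{\otimes d}(E)$ extends analytically to $\{|\Im\theta|<1/2\}$, and its modulus is at most $n^{72}$ on $\{|\Im\theta|\le1/4\}$.
\end{itemize}
\end{pro}

\begin{proof}
We treat the frequency first, and then the law of the data.

\step{Step 1: the frequency.}
Let $J_j:=\iota_j\lceil|\xi_j|\rceil$, where the $\iota_j$ are Bernoulli variables of parameter $1/B$, and let $G_j$ be copies of $G$. All the variables $\iota_j,\xi_j,G_j$ are independent. We have $\PP(J_1>l)=\epsilon_l$, so a channel is positive with probability
$$
1-\sum_{l\ge0}\lambda_l(\theta)\epsilon_l=1-\EE\sum_{l<J_1}\lambda_l(\theta)=\EE\phi(J_1\theta)=\EE e^{\ii\theta J_1G_1}.
$$
The first claim of (i) thus holds with $\tilde S:=\sum_jJ_jG_j$.

\step{Step 2: comparison of the two walks.}
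The event $\{\iota_j=1,|G_j|\ge1/2\}$ has probability $1/(8B)\ge1/q$. By thinning it, we find i.i.d.\ Bernoulli variables $\iota'_j$ of parameter $1/q$, independent of $(\xi_j)_j$, such that $|J_jG_j|\ge\iota'_j|\xi_j|/2$. The variables $J_jG_j$ and $\iota_j'\xi_j$ are symmetric, so each may be replaced by its absolute value times an independent random sign. The contraction principle \eqref{eq:contraction}, applied given the absolute values, yields
$$
\PP\Big(\Big|\sum_j\iota'_j\xi_j\Big|>2y\Big)\le2\,\PP(|\tilde S|>y).
$$
Now give each index $j$ an independent uniform label in $\{1,\dots,q\}$. This writes $S$ as a sum of $q$ variables, each distributed as $\sum_j\iota'_j\xi_j$. A union bound ends the proof of (i).

\step{Step 3: analyticity.}
We have $dM_\theta/dQ_*=1+\Delta(\theta)$ with $\Delta(\theta):=\sum_l\lambda_l(\theta)\Delta_l$. Since $|G|\le1$, each $\lambda_l$ is entire and $|\lambda_l(\theta)|\le2e^{(l+1)|\Im\theta|}$. The series therefore defines an analytic map from $\{|\Im\theta|<1/2\}$ to the centred functions of $L^2(Q_*)$. For $|\Im\theta|\le1/4$,
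$$
\|\Delta(\theta)\|\le\frac{2e^{1/4}}{1-e^{-1/4}}\,k_0^{-1/2}\le12\,k_0^{-1/2}.
$$
The required extension is $\int_E(1+\Delta(\theta))^{\otimes d}\,dQ_*^{\otimes d}$. By the Cauchy--Schwarz inequality, its modulus is at most $(1+\|\Delta(\theta)\|^2)^{d/2}\le e^{72d/k_0}\le n^{72}$.
\end{proof}

\subsection{Proof of the lower bound}

We integrate the curve against a high-pass filter. This nearly cancels the law of the data, but keeps the tail of $\tilde S$.

\paragraph{The filter}
Let $m:=304N$. The Fej\'er kernel
$$
K_m(\theta):=\frac1{2\pi m}\Big(\int_{-m/2}^{m/2}e^{\ii\theta y}dy\Big)^2
$$
is a probability density with Fourier transform $(1-|y|/m)_+$. It is entire, it is $O(|\theta|^{-2})$ in horizontal strips, and Plancherel's identity gives
\begin{equation}\label{eq:fejer}
\int_\RR|K_m(\theta\pm\ii/4)|\,d\theta=\frac1m\int_{-m/2}^{m/2}e^{y/2}dy\le e^{m/4}.
\end{equation}
Let $V_m:=2K_{2m}-K_m$ be the de la Vall\'ee Poussin kernel. For an integer $D\ge2$, set $\sigma:=V_{Dm}-V_m$. The function $\Phi_\sigma$ has compact support and values in $[0,1]$. It vanishes on $[-m,m]$, equals $1$ for $2m\le|y|\le Dm$, and is affine between consecutive multiples of $m$. Hence $\sigma$ is a finite sum
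\begin{equation}\label{eq:sigma}
\sigma(\theta)=\sum_{r\in\mathbb Z,\,|r|\ge2}\Phi_\sigma(rm)\,e^{-\ii rm\theta}K_m(\theta).
\end{equation}
We have $\int\sigma=0$ and $1\le\int|\sigma|\le6$. The positive and negative parts $\sigma_\pm$ thus have the same mass $\bar\sigma\in[1/2,3]$. We define
$$
\Pi_\pm:=\frac1{\bar\sigma}\int\Pi_\theta\,\sigma_\pm(\theta)\,d\theta .
$$
These are populations: each cell draws its own $\theta$, which becomes part of its state.

\paragraph{The two samples are close}
Fix a measurable set $E$. Integrate each term of \eqref{eq:sigma} against $M_\theta^{\otimes d}(E)$, and move the line of integration to $\Im\theta=-\mathrm{sign}(r)/4$. Proposition \ref{prop:curve}(ii) and \eqref{eq:fejer} give
$$
\Big|\int M_\theta^{\otimes d}(E)\,\sigma(\theta)\,d\theta\Big|\le n^{72}\sum_{|r|\ge2}e^{-(|r|-1)m/4}\le4n^{-4}.
$$
The laws of $Z$ under $\Pi_+$ and $\Pi_-$ are therefore at total variation distance at most $8n^{-4}$. For the $n$-samples this distance is at most $8n^{-3}\le2/3$.

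\paragraph{The two frequencies are far apart}
By Proposition \ref{prop:curve}(i), the frequencies of $(1,\dots,1)$ under $\Pi_+$ and $\Pi_-$ differ by
$$
\frac1{\bar\sigma}\int\EE e^{\ii\theta\tilde S}\,\sigma(\theta)\,d\theta=\frac1{\bar\sigma}\,\EE\,\Phi_\sigma(\tilde S)\ge\frac13\,\PP(2m\le|\tilde S|\le Dm).
$$
We apply the two-point bound \eqref{eq:lecam} and let $D\to\infty$:
$$
\cE(n,d)\ge\frac1{15}\,\PP(|\tilde S|>2m)\ge\frac1{30q}\,\PP\big(|S|>1216\,q\log n\big).
$$
This completes the proof of Theorem \ref{theo:main}. \hfill$\square$

\subsection{Proof of Corollary \ref{cor:crit}}

Note that $\Theta=dN^{-2}\,\EE(|\xi|\wedge N)^2$. Truncation at $N$ and Chebyshev's inequality give $\PP(|S|>cN)\le\Theta/c^2$. Hence
\begin{equation}\label{eq:ETheta}
\cE(n,d)\lesssim\Theta(n,d),
\end{equation}
and the condition is sufficient.

Conversely, suppose that $\cE(n,d)\to0$, so that $\PP(|S|>CN)\to0$. Fix $L\ge\log64$. For large $n$, Proposition \ref{prop:walk} applies with $x=CN$ and $\delta=e^{-L}$. Since $\cosh v-1\ge v^2/2$, it gives
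$$
d\log\Big(1+\frac{L^2}{32C^2}\,\frac\Theta d\Big)\le L .
$$
By dominated convergence, $\Theta/d\le2\int_0^1y\,\omega(n^y)dy\to0$. We may thus linearize the logarithm, and we get $\limsup\Theta\le32C^2/L$. As $L$ is arbitrary, $\Theta\to0$. \hfill$\square$

\section{Application to atomic deconvolution}\label{sec:deconv}

\subsection{The one-marker conditions}

The next proposition puts the one-marker calculations of \cite{GvES,CGGR} in the form that we need.

\begin{pro}\label{prop:UL}
In the model \eqref{eq:model}, consider the rate
$$
\omega(k)=k^{-\alpha}\ \text{ if } g\in\OS,\qquad\omega(k)=\Big(1+\frac{\log k}{2\alpha}\Big)^{-\alpha}\ \text{ if } g\in\SSm,
$$
with $\alpha$ as in Theorems \ref{theo:os} and \ref{theo:ss} respectively. For $B$ large enough, \textbf{\textup{(U)}} holds if $s\ge0$ and \textbf{\textup{(L)}} holds if $s\ge1/2$. When $g\in\OS$, the constant needed in \textbf{\textup{(U)}} depends only on $(\nu,\kappa_0,\kappa_1,R)$.
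\end{pro}

\begin{proof}
Both functions are rates, since the derivative of $\log\omega$ with respect to $\log k$ lies in $[-1/2,0]$. We use the bandwidth
$$
h:=k^{-1/(2s+2\nu)}\ \text{ if } g\in\OS,\qquad h:=h_0\Big(1+\frac{\log k}{2\alpha}\Big)^{-1/\beta}\ \text{ if } g\in\SSm,
$$
where the constant $h_0$ is chosen separately in each step. In both cases $h^{s+1/2}$ is proportional to $\omega(k)$.

\step{Step 1: condition \textbf{(U)}.}
Define the real function
\begin{equation}\label{eq:psi}
\psi_k(y):=\frac h2\int_{1\le h|t|\le2}\frac{e^{\ii ty}}{\PU(t)}\,dt .
\end{equation}
Then $P\psi_k=1$. If $Q=g*f$ with $f\in\Hs$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:biaspsi}
|Q\psi_k|=\Big|\frac h2\int_{1\le h|t|\le2}\Phi_f(t)\,dt\Big|\le Rh^{s+1/2}.
\end{equation}
Every $M\in\cM$ has a density bounded by $\|g\|_\infty\le\frac1{2\pi}\int|\PU|$. By Plancherel's identity,
\begin{equation}\label{eq:varpsi}
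M\psi_k^2\le\pi\|g\|_\infty\,h\sup_{|t|\le2/h}|\PU(t)|^{-2}.
\end{equation}
If $g\in\OS$, this is $\lesssim h^{1-2\nu}=k\omega(k)^2$. If $g\in\SSm$ and $h_0$ is large, it is $\lesssim\sqrt k\lesssim k\omega(k)^2$.

\step{Step 2: condition \textbf{(L)}.}
Here we take $h_0\le1$, so that $h\le1$. Let $f_*$ be a Cauchy density whose scale is so large that $f_*\in\mathbf H_s(R/4)$. The density $g*f_*$ of $Q_*$ is at least $c/(1+y^2)$. Let $\rho$ be a real even Schwartz function with $\Phi_\rho=1$ on $[-1,1]$, and let $\rho_h:=h^{-1}\rho(\cdot/h)$. With $\epsilon=\omega(k)/B$, set
$$
f_k:=\frac{f_*-\epsilon\rho_h}{1-\epsilon}\qquad\text{and}\qquad Q_k:=g*f_k .
$$
We have $\epsilon|\rho_h(y)|\lesssim B^{-1}h^{s-1/2}(1+y^2)^{-1}$, and the Sobolev norm of $\epsilon\rho_h$ is $\lesssim B^{-1}$. Since $s\ge1/2$, the function $f_k$ is a density in $\Hs$ for all $k$ once $B$ is large.

The signed measure $\epsilon P+(1-\epsilon)Q_k-Q_*$ has density $\epsilon(g-g*\rho_h)$. Its Fourier transform $\epsilon\PU(t)(1-\Phi_\rho(ht))$ vanishes for $|t|\le1/h$. By Plancherel's identity, the divergence in \textbf{(L)} satisfies
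$$
\chi^2\lesssim\epsilon^2\int(1+y^2)(g-g*\rho_h)^2(y)\,dy\lesssim\epsilon^2\int_{|t|\ge1/h}\big(|\PU|^2+|\PU'|^2\big).
$$
If $g\in\OS$, this is $\lesssim B^{-2}h^{2s+2\nu}=B^{-2}/k$. If $g\in\SSm$ and $h_0$ is small, it is $\lesssim B^{-2}\exp(-\kappa_3h^{-\beta})\le B^{-2}/k$. The hidden constants of this step do not depend on $B$, so it suffices to take $B$ large.
\end{proof}

\subsection{Non adaptive rates}

\subsubsection{Proof of Theorem \ref{theo:os}}

With $\omega(k)=k^{-\alpha}$, each step of the walk is a Laplace variable of rate $\alpha$ with probability $k_0^{-\alpha}$, and is zero otherwise. Let $\mu:=dk_0^{-\alpha}$ be the mean number of nonzero steps. If $d\le N$, then $\mu=d\le N$. If $d>N$, then $\mu=d^{1-\alpha}N^\alpha>N$. In both cases $\Lambda=N^2/\max(\mu,N)$.

\paragraph{Upper bound in (i)}
For $0<t\le\alpha/2$, we have $\EE e^{t\xi}=1+k_0^{-\alpha}t^2/(\alpha^2-t^2)$, so $\EE e^{tS}\le\exp(2\mu t^2/\alpha^2)$. Chernoff's bound with $t=c\alpha^2N/(4\max(\mu,N))$ gives
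\begin{equation}\label{eq:chernoff}
\PP(|S|>cN)\le2\exp(-c^2\alpha^2\Lambda/8),
\end{equation}
and we apply Theorem \ref{theo:main}.

\paragraph{Lower bounds in (i) and (ii)}
If $d\le N$, then $\cE(n,d)\ge\cE(n,1)\gtrsim n^{-\alpha}=e^{-\alpha\Lambda}$. Let $d>N$. A Laplace variable is a Gaussian variable with an exponentially distributed variance. Thus $S$ has the law of $\alpha^{-1}\sqrt{2V}\,\mathcal N$, where $\mathcal N$ is standard Gaussian and $V$, independent of $\mathcal N$, is the sum of a $\mathrm{Bin}(d,k_0^{-\alpha})$ number of standard exponential variables. We have $\EE V=\mu\ge1$ and $\EE V^2\le\mu^2+2\mu\le3\mu^2$. The Paley--Zygmund inequality gives $\PP(V\ge\mu/2)\ge1/12$, so that
$$
\PP(|S|>CN)\ge\frac1{12}\,\PP\big(|\mathcal N|>C\alpha\sqrt\Lambda\big)\gtrsim e^{-C^2\alpha^2\Lambda}.
$$
Theorem \ref{theo:main} gives the lower bound. Finally, $\Lambda\to\infty$ if and only if $d=o(N^{(2-\alpha)/(1-\alpha)})$, which is the stated threshold.

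\paragraph{Upper bound in (ii)}
We use a sparse tensor product in the manner of Smolyak \cite{Smo}. Fix $a$. For integers $l\ge0$, let $\psi_{j,l}:=\psi_{e^l}$ if $a_j=0$ and $\psi_{j,l}:=1-\psi_{e^l}$ if $a_j=1$. Let $\psi_{j,-1}:=0$ and $Y_{j,l}:=(\psi_{j,l}-\psi_{j,l-1})(Z_j)$. By \textbf{(U)},
$$
\sum_{l\ge0}\EE[Y_{j,l}|W]=\un_{A_j=a_j},\qquad|\EE[Y_{j,l}|W]|\le Ce^{-\alpha l},\qquad\EE[Y_{j,l}^2|W]^{1/2}\le Ce^{(1/2-\alpha)l}.
$$
For $\mathbf l=(l_1,\dots,l_d)$, write $|\mathbf l|:=\sum_jl_j$. We estimate $p_a$ by the empirical mean of $\sum_{|\mathbf l|\le N}\prod_jY_{j,l_j}$. For any $0<t\le\alpha$, the sum of its absolute bias and its standard deviation is at most
$$
C^d\Big(\sum_{|\mathbf l|>N}e^{-\alpha|\mathbf l|}+\sum_{|\mathbf l|\le N}n^{-\alpha}\Big)\le C^dn^{-\alpha}\sum_{\mathbf l}e^{t(N-|\mathbf l|)}=C^dn^{-\alpha}\frac{e^{tN}}{(1-e^{-t})^d}.
$$
Take $t=\alpha d/N$. Summing the squared errors over the phenotypes costs a further factor $2^{d/2}$ in this bound, and (ii) follows. \hfill$\square$

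\begin{rem}
The proof of (i) is also valid for $\alpha=1/2$. Noisy population recovery is of this type: $P$ is a Bernoulli law of parameter in $(0,1/2)$, and $\cQ$ contains only the flipped law. Condition \textbf{(U)} holds with an affine function $\psi_k$ that does not depend on $k$, and \textbf{(L)} holds with $Q_k=Q_*$. Then \eqref{eq:complexity} holds with $\gamma=1/3$, which is the result of \cite{PSW,DOS} for a fixed flip probability.
\end{rem}

\subsubsection{Proof of Theorem \ref{theo:ss}}

By Proposition \ref{prop:UL}, Corollary \ref{cor:crit} applies with
$$
\Theta(n,d)\asymp\frac d{N^2}\int_0^N\frac{y\,dy}{(1+\log k_0+y)^\alpha}.
$$
The definition of $\Theta$ makes sense for real $d\ge1$. At $d=d_n^*$ we have $\log k_0\lesssim\log N$, and $\log k_0\asymp\log N$ if $\alpha\ge2$. The integral is then of order $N^{2-\alpha}$ if $\alpha<2$, of order $\log N$ if $\alpha=2$, and of order $(\log N)^{2-\alpha}$ if $\alpha>2$. In all cases $\Theta(n,d_n^*)\asymp1$ for large $n$.

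Since $\omega$ is nonincreasing, $\Theta/d$ is nonincreasing in $d$. Since $\sqrt k\,\omega(k)$ is nondecreasing and $d/k_0=\min(d,N)$, the ratio $\Theta/\sqrt d$ is nondecreasing in $d$. Hence $\Theta(n,d)/\Theta(n,d_n^*)$ lies between $d/d_n^*$ and $\sqrt{d/d_n^*}$. This proves that $\Theta\to0$ if and only if $d=o(d_n^*)$.

Let now $\alpha<2$. Then $\Theta\lesssim dN^{-\alpha}$, and \eqref{eq:ETheta} gives the upper bound. If $d\le N^\alpha$, then $\omega(k_0n^C)\gtrsim N^{-\alpha}$, so \eqref{eq:onejump} and Theorem \ref{theo:main} give $\cE(n,d)\gtrsim dN^{-\alpha}$. For larger $d$ we use the monotonicity of $\cE(n,\cdot)$. \hfill$\square$

\subsection{Adaptive estimation: proof of Theorem \ref{theo:adapt}}

All our estimators take values in $[0,1]$, so the claim is trivial when $\Lambda$ is bounded. We may thus assume that $n$ is large, and also that $d\le N^3$, because $\Lambda\le1$ otherwise.

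\paragraph{Calibration of the noise}
Let $\hat\Phi_U$ be the empirical characteristic function of the second sample, and let $\Upsilon:=\hat\Phi_U-\PU$. We have $\Upsilon(0)=0$, $\EE|\Upsilon(t)|^2\le1/n$ and $\EE|\Upsilon'(t)|^2\le\EE U^2/n$. With $t_n:=2n^{1/16}$,
$$
\EE\sup_{|t|\le t_n}|\Upsilon(t)|^2\le2\int_0^{t_n}\EE|\Upsilon(t)\Upsilon'(t)|\,dt\lesssim\frac{t_n}n .
$$
The event $\mathcal G:=\{\sup_{|t|\le t_n}|\Upsilon(t)|\le n^{-1/4}\}$ therefore fails with probability $\lesssim n^{-7/16}$.

Let $k\le n^{1/8}$. Whatever the smoothness used to define $h$, we have $1/h\le h^{-\nu}\le\sqrt k$. On $\mathcal G$ and for $|t|\le2/h$, this gives $|\Upsilon/\PU|\lesssim n^{-1/4}\sqrt k\le n^{-1/8}k^{-1/2}$. For large $n$ we deduce that
$$
|\hat\Phi_U(t)|\ge|\PU(t)|/2\qquad\text{and}\qquad|\PU(t)/\hat\Phi_U(t)-1|\le k^{-1/2}\le\omega(k).
$$
Replace $\PU$ by $\hat\Phi_U$ in \eqref{eq:psi}, and set $\psi_k=0$ if $\hat\Phi_U$ vanishes on the domain of integration. On $\mathcal G$, this changes each $M\psi_k$ by at most $\omega(k)$ and multiplies the bound \eqref{eq:varpsi} by at most $4$. Thus \textbf{(U)} holds for $k\le n^{1/8}$ with the constant $2B$. By Remark \ref{rem:range}, on $\mathcal G$, the bound \eqref{eq:dev} holds conditionally on the second sample.

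\paragraph{Grid on $s$}
The map $s\mapsto\alpha$ is an increasing bijection from $[0,\infty)$ onto $[\frac1{4\nu},\frac12)$. Consider the points $\alpha_l:=\frac1{4\nu}+\frac lN$, $l=0,1,\dots$, of this interval. Let $s_l$, $\Lambda_l$ and $\hat p^{(l)}$ be the corresponding smoothness, exponent and estimator. Let $l^\star$ be the largest index with $s_l\le s$.

For $l\le l^\star$, the bound \eqref{eq:biaspsi} is at most $Rh^{s_l+1/2}$. So the functions $\psi_k$ tuned for $s_l$ satisfy \textbf{(U)} over $\Hs$ with the rate $k^{-\alpha_l}$ and the same constant. By \eqref{eq:dev} and \eqref{eq:chernoff}, outside an event of probability $\lesssim n^{-7/16}+Nn^{-2}$,
\begin{equation}\label{eq:good}
\forall l\le l^\star\qquad\max_a|\hat p_a^{(l)}-p_a|\le r_l:=Ce^{-c\Lambda_l},
\end{equation}
where $c$ and $C$ depend only on $(\nu,\kappa_0,\kappa_1,R)$. Since $\Lambda_l=Nk_0^{\alpha_l-1}$, the sequence $r_l$ is nonincreasing.

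\paragraph{Selection by the Lepskii rule}
As in \cite{CGGR}, we use the rule of \cite{Lep}. Set $\hat p:=\hat p^{(\hat l)}$ with
$$
\hat l:=\max\Big\{l:\ \forall l'\le l\quad\max_a|\hat p_a^{(l)}-\hat p_a^{(l')}|\le2r_{l'}\Big\}.
$$
When \eqref{eq:good} holds, we have $\hat l\ge l^\star$, and the error of $\hat p$ is at most $3r_{l^\star}$. As $k_0\le N^2$, we have $\Lambda_{l^\star}\ge N^{-2/N}\Lambda\ge\Lambda/e$. The exceptional event contributes $\lesssim n^{-7/16}\le e^{-7\Lambda/16}$ to the mean squared error. This proves the theorem. \hfill$\square$

\appendix
\section{Technical results}

\subsection{Classical inequalities}\label{app:classical}

\paragraph{L\'evy's inequalities \cite[Proposition 2.3]{LT}}
If $Y_1,\dots,Y_d$ are independent and symmetric, then for all $x>0$:
\begin{equation}\label{eq:levy}
\max\Big\{\PP\big(\max_j|Y_j|>x\big),\ \PP\big(\max_j|Y_1+\dots+Y_j|>x\big)\Big\}\le2\,\PP\big(|Y_1+\dots+Y_d|>x\big).
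\end{equation}

\paragraph{Contraction principle \cite[Theorem 4.4]{LT}}
If the $\varepsilon_j$ are independent uniform signs and the real numbers $u_j,v_j$ satisfy $|u_j|\le|v_j|$, then for all $x>0$:
\begin{equation}\label{eq:contraction}
\PP\Big(\Big|\sum_j\varepsilon_ju_j\Big|>x\Big)\le2\,\PP\Big(\Big|\sum_j\varepsilon_jv_j\Big|>x\Big).
\end{equation}

\paragraph{Le Cam's two-point bound}
Suppose that the $n$-samples of two populations are at total variation distance at most $2/3$, and that one frequency differs by $\Delta>0$ between them. Under one of the two, any estimator errs by at least $\Delta/2$ with probability at least $1/6$. Hence
\begin{equation}\label{eq:lecam}
\cE(n,d)\ge\Delta/\sqrt{24}\ge\Delta/5 .
\end{equation}
For the pair given by \textbf{(L)} with $k=n$, the $\chi^2$ divergence of the $n$-samples is at most $e-1$. Their distance is then at most $\frac12\sqrt{e-1}<2/3$, so $\cE(n,1)\ge\omega(n)/(5B)$. Under \textbf{(U)}, the empirical mean of $\psi_n$ gives $\cE(n,1)\le2B\omega(n)$.

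\subsection{A monotone characteristic function}

\begin{lem}\label{lem:phi}
The characteristic function $\phi$ of the density $\frac32(1-|y|)^2\un_{|y|\le1}$ is even and decreases from $1$ to $0$ on $[0,\infty)$.
\end{lem}

\begin{proof}
Integration by parts gives $\phi(\theta)=6(\theta-\sin\theta)/\theta^3$, which tends to $0$ at infinity. For $\theta>0$,
$$
\phi'(\theta)=-\frac{6(2+\cos\theta)}{\theta^4}\Big(\theta-\frac{3\sin\theta}{2+\cos\theta}\Big).
$$
The last factor vanishes at $0$, and its derivative is $(1-\cos\theta)^2/(2+\cos\theta)^2\ge0$.
\end{proof}

\end{document}
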